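# A Short Proof of a Corrected PISCES Guarantee for Independent Reporters

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester in a participatory sensing system wants the smallest posted reward that attracts $d$ reports in expectation. The main theorem of Biswas et al. (2015) gives such a guarantee for their algorithm, STOC-PISCES. That theorem is false as printed, so we cannot prove it verbatim. We give counterexamples, repair the algorithm, and prove a corrected theorem from one invariant and a Chernoff bound. For independent reporters, with probability $1-\delta$, the repaired search returns a reward no larger than the optimum. Its expected supply is at most $\varepsilon d$ below the demand, or below the largest attainable supply if that is smaller. If some reward meets the demand in every trial and the least such reward is the benchmark, a simpler test needs neither independent reporters nor a concentration inequality.

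## Introduction

City agencies can collect reports on traffic or road damage by offering rewards to residents. An agency does not know who will be nearby or what payment they expect, so it must learn the reward by trial. Biswas et al. (2015) proposed a binary search that posts each candidate reward
$$n_0=\left\lceil \frac{\ln(2/\delta)}{2\varepsilon_2^2}\right\rceil$$
times. Here $\varepsilon_1>\varepsilon_2>0$, and we write $\varepsilon=\varepsilon_1+\varepsilon_2$. Their Theorem 1 makes three claims, each with confidence $1-\delta$:

- **(A)** If some reward yields at least $d$ expected reports, the output is at most the least such reward.
- **(B)** Otherwise, the output is the least reward that maximizes the expected number of reports.
- **(C)** The output yields at least $(1-\varepsilon)d$ expected reports. We read this as a claim about attainable demands.

All three claims fail for the printed algorithm. A correct version must deal with the following obstacles:

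- *Capping:* Each trial's count is capped at $d$ before averaging, so a reward that meets the demand on average can be rejected.
- *Overwriting:* A rejected reward can replace an accepted one as the answer.
- *Accumulated error:* The value $n_0$ controls one test, but a search over $N$ rewards makes about $K=\lceil\log_2N\rceil$ tests.
- *Indistinguishable instances:* With a bounded number of trials and $\delta<1/2$, no algorithm achieves (B) exactly. None achieves both (A) and (C) for arbitrarily correlated reporters.

**Contributions:** Theorem 1 proves (A), (C) and an $\varepsilon d$-approximate form of (B), for independent reporters and a repaired search. The simplification is that the benchmarks in (A) and (B) are one object, the least maximizer of the mean supply capped at $d$. Comparing each candidate with the largest reward then gives every conclusion from a single invariant.

Two separate results supplement this. Theorem 2 treats the benchmark that the original proof implicitly uses, the least reward that always meets the demand. Its only probability estimates are $(1-\varepsilon)^n$ and a union bound. Theorem 3 obtains the guarantee of Theorem 1, under the same assumptions, with a different search that stays within a constant factor of the original number of trials.

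Theorem 1 falls short of the printed statement in four ways. It changes the algorithm, assumes independence, relaxes (B), and uses a batch size that grows with $\ln K$. The evaluation section shows that a concession of each kind is needed, the last one for plain binary search.

## Related Work

**Binary search with repetition:** Repeating each comparison and taking a union bound is folklore; Gretta and Price (2023) describe it as the naive solution. Both the argument of Biswas et al. (2015) and our Theorem 1 follow this pattern. We claim no simplification of the folklore argument for a known threshold. What we add is a formulation in which it also covers an unattainable demand, a case the original proof does not address.

**Adaptive learning schemes:** Sinha et al. (2021) seek the cheapest arm whose mean is close to the best, which resembles our comparison with the largest reward. The estimate in Theorem 2 is the classical bound for a hypothesis that survives every sample (Blumer et al. 1987).

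**Error-correcting searches:** Karp and Kleinberg (2007), Cheshire, Ménard, and Carpentier (2020), and Gretta and Price (2023) avoid the $\ln K$ loss for a known threshold. Theorem 3 combines ideas from this line of work:

- Weighted medians and the reciprocal-weight potential go back to Burnashev and Zigangirov (1974).
- The cautious update is from Karp and Kleinberg.
- The rounding rule is from Gretta and Price.
- Returning a median of visited points is from Cheshire et al.

By giving up good constants, we obtain a one-phase algorithm with a short analysis.

## PISCES Framework

### System Model and Requirements

Events are handled separately, so we fix one event with demand $d\ge1$. There are $N\ge2$ permitted rewards, such as a grid from $r_{\min}$ to $r_{\max}$. We identify them with their ranks $1,\dots,N$ and put $K=\lceil\log_2N\rceil$. Throughout, $\varepsilon,\delta\in(0,1)$.

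A trial at reward $r$ returns a count $P_r$ with mean $\mu(r)$. Given the past, the law of this count depends only on $r$. The optimum $r^*$ is the least reward with $\mu(r)\ge d$ if one exists, and the least maximizer of $\mu$ otherwise.

### Reporter Profiles

Reporters are *independent* if, in a trial at reward $r$, each reporter $i$ in a finite population submits one report with probability $p_i(r)$, independently of the others and of earlier trials. The unknown function $p_i$ accounts for both availability and willingness. It is non-decreasing, as in the original model. Independence across reporters is our added assumption, used in Theorems 1 and 3.

## Incentive Strategy

Define the *value* and the *deficit* of a reward by
$$v(r)=\min\{\mu(r)/d,\,1\},\qquad g(r)=v(N)-v(r).$$
Since $\mu$ is non-decreasing, the following holds whether or not the demand is attainable.

**Observation 1.** *The deficit $g$ is non-increasing, and $g(r)>0$ if and only if $r<r^*$.*

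To estimate $v(r)$, run $n$ trials at $r$, let $S$ be the total number of reports, and set
$$\hat v(r)=\min\{S/(nd),\,1\}.$$
The cap is applied after averaging.

**Algorithm 1: Repaired STOC-PISCES**

1. Compute $\hat v(N)$. Set $\ell\leftarrow0$ and $h\leftarrow N$.
2. While $h-\ell>1$:
   - Set $m\leftarrow\lfloor(\ell+h)/2\rfloor$ and compute $\hat v(m)$.
   - If $\hat v(N)-\hat v(m)\le\varepsilon_1$, *accept* $m$ and set $h\leftarrow m$. Otherwise *reject* $m$ and set $\ell\leftarrow m$.
3. Return $h$.

The loop runs at most $K$ times. The batch size $n$ comes from a standard Chernoff bound, which we prove for completeness.

**Lemma 1.** *For independent reporters and $0<s<1$,*
$$\Pr\big[|\hat v(r)-v(r)|>s\big]\le2e^{-nds^2/2}.$$

*Proof.* Write $D=nd$ and omit $r$. Independence and $1+x\le e^x$ give $\mathbb Ee^{\lambda S}\le\exp((e^\lambda-1)\mathbb ES)$ for real $\lambda$. The event $\hat v<v-s$ requires $S<D(v-s)$, and always $\mathbb ES\ge Dv$. The event $\hat v>v+s$ requires $S>D(v+s)$ and $v<1-s$, in which case $\mathbb ES=Dv$. Markov's inequality, with $\lambda=-s$ and $\lambda=s$ respectively, bounds each probability by
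$$\exp\big(D[v(e^\lambda-1-\lambda)-s^2]\big).$$
Now use $e^{-s}-1+s\le s^2/2$ and $(1-s)(e^s-1-s)\le s^2/2$. $\square$

**Theorem 1.** *Suppose reporters are independent and*
$$n\ge\frac{8}{d\varepsilon_2^2}\ln\frac{2(K+1)}{\delta}.$$
*Algorithm 1 uses at most $(K+1)n$ trials. With probability at least $1-\delta$, its output $r$ satisfies*
$$r\le r^*\qquad\text{and}\qquad\mu(r)\ge\min\{d,\mu(N)\}-\varepsilon d.\tag{1}$$

*Proof.* Apply Lemma 1 to each estimate, conditionally on the past. With probability at least $1-\delta$, all of the at most $K+1$ estimates are accurate to within $\varepsilon_2/2$. On this event, a rejected $m$ has $g(m)>\varepsilon_1-\varepsilon_2>0$, and an accepted $m$ has $g(m)\le\varepsilon_1+\varepsilon_2$. By Observation 1, every step therefore preserves
$$\ell<r^*\qquad\text{and}\qquad g(h)\le\varepsilon,$$
which holds initially. At termination $h=\ell+1$, and the invariant gives (1). $\square$

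**Optimality of the repaired search:** When the demand is attainable, (1) gives (A) and (C) simultaneously. Otherwise, the output is at most the least maximizer, and its expected supply is within $\varepsilon d$ of the maximum. If every reward below $r^*$ has deficit greater than $\varepsilon$, then $r=r^*$, which is (B) exactly. The original batch size $n_0$ suffices whenever $d\ge16\ln(2(K+1)/\delta)/\ln(2/\delta)$.

**The capped benchmark:** Let $u(r)=\mathbb E\min\{P_r/d,1\}$. The original proof concludes from $u(r)<1$ that $r$ is below the optimum. That inference is invalid for $r^*$, but valid for the least reward $r^\circ$ with $u(r^\circ)=1$. For this benchmark, no means need to be estimated.

**Theorem 2.** *Allow arbitrary dependence among reporters within a trial, and suppose that $u$ is non-decreasing with $u(N)=1$. In Algorithm 1, omit the estimates and accept $m$ exactly when each of $n\ge\varepsilon^{-1}\ln(K/\delta)$ trials yields at least $d$ reports. Then the output satisfies $r\le r^\circ$ almost surely, and $\mu(r)\ge d\,u(r)\ge(1-\varepsilon)d$ with probability at least $1-\delta$.*

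*Proof.* A reward $m\ge r^\circ$ almost surely meets the demand and is accepted. Hence $\ell<r^\circ$ throughout, and $r\le r^\circ$. A reward with $u(m)<1-\varepsilon$ is accepted with probability
$$\Pr[P_m\ge d]^n\le u(m)^n\le(1-\varepsilon)^n\le\delta/K.$$
There are at most $K$ tests, and the output is $N$ or an accepted reward. $\square$

Since $\varepsilon_2<\varepsilon/2$, the original $n_0$ suffices here whenever $K\le\delta(2/\delta)^{2/\varepsilon}$. For $\varepsilon=\delta=0.2$, this permits $2\cdot10^9$ iterations.

**The number of trials:** Theorem 1 has $\ln(2(K+1)/\delta)$ where the original has $\ln(2/\delta)$. A search that can recover from wrong comparisons removes this loss. To *test* a reward $x$, compute fresh, independent estimates $\hat v(x)$ and $\hat v(N)$. Return $Y=1$ if $\hat v(N)-\hat v(x)\le\varepsilon_1$, and $Y=-1$ otherwise. A test of the dummy reward $0$ always returns $-1$.

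**Algorithm 2: Weighted search**

1. Set $w(i)\leftarrow1/N$ for $i=1,\dots,N$.
2. Repeat $T$ times:
   - Choose a pivot $m$ with total weight at most $1/2$ strictly on each side.
   - Set $\sigma(i)=1$ for $i<m$ and $\sigma(i)=-1$ for $i>m$. Choose $\sigma(m)$ so that $\sum_iw(i)\sigma(i)=0$.
   - Test $x=m$ if $\sigma(m)\ge0$, and $x=m-1$ otherwise.
   - Multiply each $w(i)$ by $1+\sigma(i)Y/8$.
3. Return a pivot that is a median of the $T$ pivots.

The choice of pivot ensures $|\sigma(m)|\le1$. The weights thus stay positive and sum to one.

**Theorem 3.** *Suppose reporters are independent. With $n=\lceil23/(d\varepsilon_2^2)\rceil$ and $T=\lceil64\ln(N/\delta)\rceil$, the output of Algorithm 2 satisfies (1) with probability at least $1-\delta$. The algorithm uses at most $2nT=O(\varepsilon_2^{-2}\ln(N/\delta))$ trials.*

*Proof.* By Observation 1, the rewards satisfying (1) form an interval $[a,r^*]$. Let $y(x)$ be the mean outcome of a test of $x$. Lemma 1 shows that both estimates are accurate to within $\varepsilon_2/2$ with probability at least $3/4$. Hence $y(x)\le-1/2$ for $x<a$, and $y(x)\ge1/2$ for $x\ge r^*$. Also, $y$ is non-decreasing, as one sees by coupling all rewards through one uniform variable per reporter and trial. So the least $c$ with $y(c)\ge0$ lies in $[a,r^*]$.

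In every round, $\sigma(c)\ge0$ exactly when $x\ge c$, so $\sigma(c)y(x)\ge0$. Call a round *bad* if its pivot is outside $[a,r^*]$. In a bad round, $|\sigma(c)|=1$ and either $x<a$ or $x\ge r^*$, so $\sigma(c)y(x)\ge1/2$. Conditionally on the past, therefore,
$$\mathbb E\,\frac1{1+\sigma(c)Y/8}=\frac{1-\sigma(c)y(x)/8}{1-\sigma(c)^2/64}\le\frac{64}{63}\left(\frac{15}{16}\right)^{\mathbf 1[\text{bad}]}.$$
Let $B$ count the bad rounds. Iterating gives $\mathbb E[(16/15)^B/w(c)]\le N(64/63)^T$ for the final weight $w(c)\le1$. An output outside $[a,r^*]$ forces $B\ge T/2$. By Markov's inequality, this has probability at most
$$N\left[\left(\frac{64}{63}\right)^2\frac{15}{16}\right]^{T/2}\le N\left(\frac{31}{32}\right)^{T/2}\le Ne^{-T/64}\le\delta.\qquad\square$$

## Evaluation of the Original Claims

### Set-up

The printed STOC-PISCES, at resolution $\rho$, makes $\log_2((r_{\max}-r_{\min})/\rho)$ iterations. Its stored answer starts at $r_{\max}$. Each iteration scores the midpoint of the current range by averaging $\min\{P/d,1\}$ over $n_0$ trials.

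If the score is at least $1-\varepsilon_1$, the midpoint becomes both the upper endpoint and the stored answer. Otherwise, the lower endpoint becomes the midpoint plus $\rho$. A rejected midpoint also becomes the stored answer if its score is positive and exceeds every earlier rejected score.

Take $\varepsilon<1/4$ and $\delta<1/2$. The first three examples use the range $[0,4]$ with $\rho=1$, so there are two iterations.

### Results and Insights

**Claim (A) fails.** Let $d=1$. Two independent reporters each report with probability $1/2$ at rewards of at least $1$, and never below. The optimum is $1$, but the score at reward $2$ has mean $3/4$. An average of $n$ independent $[0,1]$-valued variables exceeds its mean by $s>0$ or more with probability at most $e^{-2ns^2}$ (Hoeffding 1963). Since $1/4-\varepsilon_1>\varepsilon_2$, reward $2$ is rejected with probability at least $1-\delta/2$. The output is then at least $2$.

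**Claim (B) fails.** Let $d=2$, with one reporter who always reports. The algorithm rejects and stores $2$, then rejects $3.5$ with the same score. It returns $2$, although the least maximizer is $0$.

**Claim (C) fails.** Add to the previous example a reporter who reports exactly when the reward is at least $2$. The algorithm accepts $2$, then rejects and stores $1$. Its output yields only $d/2$ reports.

**Plain binary search needs $n$ to grow with $K$.** Let $N=2^K$ and $d=1$. One reporter reports surely at reward $N$, and with probability $1/2$ at every lower reward. Only the output $N$ satisfies (C). Run Algorithm 1 with its own test, the test of Theorem 2, or the original test. Each midpoint is accepted with probability at least $2^{-n}$. The output is thus $N$ with probability at most $(1-2^{-n})^K$, which tends to zero for fixed $n$ as $K$ grows.

The remaining two limitations apply to every algorithm.

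**Proposition 1.** *Fix $\delta<1/2$ and a bound $T$ on the number of trials. No algorithm achieves (B) with confidence $1-\delta$ on all instances with independent reporters. No algorithm achieves (A) and (C), each with confidence $1-\delta$, on all instances with attainable demand and arbitrarily correlated reporters.*

*Proof.* Take two rewards and an integer $M>T/(1-2\delta)$.

For the first statement, let $d=2$, with one reporter who always reports at the high reward. At the low reward she reports with probability $1$ in one instance and $1-1/M$ in another. Claim (B) requires different outputs on these instances.

For the second, let $d=1$, with $M$ reporters who all report at the high reward. At the low reward, nobody reports in one instance. In the other, all report together with probability $1/M$, and otherwise nobody does. Claim (C) requires the high reward in the former instance, and (A) requires the low reward in the latter.

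In each pair, the two runs can be coupled to agree with probability at least $1-T/M$. Their success probabilities therefore sum to at most $1+T/M<2(1-\delta)$. $\square$

## Conclusions and Future Work

The printed PISCES guarantee is false, but a corrected version for independent reporters follows from one invariant. The repairs are to cap after averaging, compare with the largest reward, return the upper endpoint, and budget for every test. Independence enters Theorem 1 only through Lemma 1. A comparable estimate for realistic correlations, such as those among commuters who share a vehicle, would extend the theorem with the same proof.
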